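# Optimal Estimation of Overlapping Memberships in Networks with Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes of a network often belong to several communities. Zhang, Levina and Zhu introduced a model for such networks and estimated its memberships consistently, provided the degrees grow polynomially and the number of communities at most logarithmically. We determine the minimax rate for their problem up to constant factors, without these two restrictions. With $n$ nodes, $K$ communities and degree scale $d$, the optimal mean squared error is of order
$$\min\Big\{1,\ \frac{K^{7/5}}{d^{4/5}},\ \frac{Kn^{1/3}}{d},\ \frac{K^2}{d}\log\Big(e+\frac{d}{K^3}\Big)\Big\}.$$
Uniformly consistent estimation is therefore possible exactly when $d\gg\min(K^{7/4},Kn^{1/3})$. The upper bound does not need their $K$-medians condition, and the lower bound holds even under it. Our general estimator uses exhaustive search. In the range covered by their theorem, we attain the optimal rate in polynomial time.

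## 1 Introduction

Many social and biological networks are organized into groups that overlap. A standard way to model this is to give each node a vector of community weights (Airoldi et al., 2008). This paper asks how accurately those vectors can be estimated from one network, and how many communities a network of given density can support.

We work with the overlapping continuous community assignment model (OCCAM) of Zhang, Levina and Zhu (2014), hereafter ZLZ. Let $\alpha$ be the scale of the edge probabilities and $d=n\alpha$. Their main theorem assumes $K=O(\log n)$ and $d/n^{\alpha_0}\to\infty$ for some $\alpha_0>0$. It also assumes that a population $K$-medians problem has a sharp minimum at the pure nodes. It then bounds the mean squared error of a spectral estimator by $C(d/n^{\alpha_0})^{-2/5}$.

Later work replaced $K$-medians by a search for the corners of a simplex or cone (Mao et al., 2018; Jin et al., 2024). For fixed $K$, Jin and Ke (2017) showed that $d^{-1/2}$ is the optimal unsquared error up to logarithms. Park and Arroyo (2026) treat multilayer networks. The closest result we know is that of Ke and Wang (2022). For $\ell_1$-normalized memberships and $\ell_1$ loss, they find the optimal rate within a factor $\sqrt{\log n}$ under very general degree heterogeneity. When each node has boundedly many communities, their theorem requires $d\gg K^3\log n$. Spectral perturbation arguments need at least $d\gtrsim K^2$ in the worst case, because the smallest signal eigenvalue is of order $d/K$ and the noise has norm of order $\sqrt d$. Exhaustive search is known to pass this Kesten–Stigum barrier for disjoint communities (Banks et al., 2016).

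Here we find the minimax rate under the loss and regularity conditions of ZLZ, with no logarithmic gap. For $d\ll K^3$ it is smaller than the value $K^2/d$ suggested by counting parameters, and the consistency threshold lies polynomially below $K^2$. To our knowledge both the rate and the threshold are new.

Our estimator finds sets of nearly pure nodes and then fits each remaining node by non-negative least squares. Several ingredients are borrowed. Uniform control of edge counts is the discrepancy property used by Feige and Ofek (2005). Averaging over subsets to find corners is due to Bhattacharyya and Kannan (2020), and splitting the nodes appears in Anandkumar et al. (2014). That a sign constraint can act as an $\ell_1$ penalty was shown by Meinshausen (2013) and Slawski and Hein (2013). The resulting change of rate resembles that for $\ell_1$ balls (Donoho and Johnstone, 1994). The new steps are a stability theorem for the factorization that needs no spectral gap, and the least favorable models.

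Section 2 describes the model, Section 3 the algorithm, and Section 4 the results. Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 The overlapping continuous community assignment model

### 2.1 The model

Node $i$ has a degree parameter $\theta_i>0$ and a membership vector $z_i\in\mathbb R_+^K$, where $K\ge2$. The pairs $(\theta_i,z_i)$ are i.i.d. copies of $(\theta,z)$, with $\theta$ independent of $z$. Let $Z$ and $X$ have rows $z_i^T$ and $x_i^T=\theta_iz_i^T$. The adjacency matrix $A$ is symmetric with zero diagonal. Given $X$, its entries above the diagonal are independent Bernoulli variables whose means are the entries of
$$W=\alpha XBX^T .$$
All parameters may depend on $n$. We write $d=n\alpha$ and $m=d/K$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|u\|_B^2=u^TBu$, and inequalities between vectors are entrywise.

### 2.2 Identifiability

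Following ZLZ, we take $\|z\|=1$, $\mathbb E\theta=1$, and $B$ positive definite with unit diagonal. A node is *pure* if $z_i=e_k$ for some $k$, and every $e_k$ has positive probability. The parameters are then identifiable up to relabeling, and the loss is
$$\mathcal L(\hat Z,Z)=\min_{\Pi}\frac1n\|\hat Z-Z\Pi\|_F^2,$$
where $\Pi$ ranges over permutation matrices.

Since $W_{12}\in[0,1]$ almost surely, $B$ has non-negative entries and $\alpha x^TBx\le1$ on the support of $x$. Hence $\alpha\le1$, $\alpha\|z\|_B^2\le1$, and $\|u\|_B\le\|u\|_1$ for all $u$. We will often use *monotonicity*: $0\le u\le v$ implies $\|u\|_B\le\|v\|_B$.

## 3 An algorithm for fitting the model

The inputs are $A$, $K$, $\alpha$, and the constants $M_\theta,m_B,c_p$ of Section 4.1. Put
$$N=\Big\lfloor \frac{c_pn}{16M_\theta K}\Big\rfloor,\qquad \chi(S)=|S|\log\frac{en}{|S|},\qquad A(S,T)=\sum_{i\in S,\,j\in T}A_{ij}.$$

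Let $X'$ be a non-negative matrix with $K$ columns and rows of norm at most $M_\theta$. Suppose a set of nodes contains, for each $k$, a subset $Q_k$ of size $N$ whose rows in $X'$ have the form $te_k^T$ with $t\ge1/2$. Let $t_k=\sum_{j\in Q_k}X'_{jk}$. We call the matrix $H$ with columns $H_k=\mathbf 1_{Q_k}/t_k$ a *frame* of $X'$ in that set. It satisfies $X'^TH=I$ and $N/2\le t_k\le M_\theta N$.

Divide the nodes into three fixed blocks $I_0,I_1,I_2$ of nearly equal size.

1. Find such an $X'$ on $I_0\cup I_1$, having frames in both $I_0$ and $I_1$, and a symmetric non-negative $B'$ with unit diagonal and $\lambda_{\min}(B')\ge m_B$, for which $W'=\alpha X'B'X'^T$ satisfies
$$\big|\sqrt{A(S,T)}-\sqrt{W'(S,T)}\big|\le C_0\sqrt{\chi(S)+\chi(T)}\tag{3.1}$$
for all nonempty $S\subset I_0$ and $T\subset I_0\cup I_1$. Here $C_0$ is the absolute constant of Lemma 6.1. Let $H$ be a frame of $X'$ in $I_1$.
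2. Let $\hat\Gamma$ be $\alpha^{-1}H^TAH$ with its negative eigenvalues replaced by zero.
3. For $i\in I_2$, put $y_i=\alpha^{-1}H^TAe_i$ and
$$\hat u_i\in\arg\min_{u\ge0}\ \tfrac12u^T\hat\Gamma u-y_i^Tu,\qquad \hat z_i=\hat u_i/\|\hat u_i\|.$$
4. Repeat for the two cyclic shifts of the blocks. Order the columns of each new frame $\tilde H$ so as to maximize $\operatorname{tr}(H^TA\tilde H)$.

Whenever a step is undefined, return $e_1$ for the nodes concerned. Within a round, Steps 1, 2 and 3 use disjoint sets of edges.

## 4 Consistency and the optimal rate

### 4.1 Main result

We use the following conditions, with constants that do not depend on $n$, $K$ or $\alpha$.

- **A1.** $\theta\le M_\theta$, and $\mathbb P(\theta\le t)\le C_\theta t$ for all $t>0$.
- **A2.** $\lambda_{\max}(\mathbb E[\theta^2zz^T]B)\le M_\lambda$.
- **A3.** $\lambda_{\min}(B)\ge m_B>0$.
- **P.** $\mathbb P(z=e_k)\ge c_p/K$ for every $k$, where $c_p>0$.

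ZLZ assume A1–A3. They also bound the smallest eigenvalue in A2 below by $c/K$, which follows from A3 and P. In place of P they assume the next condition. For centers $S=(s_1,\dots,s_K)$, let
$$\mathcal M(S)=\mathbb E\min_k\big\|B^{1/2}z/\|z\|_B-s_k\big\|.$$
Put $s_k^*=B^{1/2}e_k$ and $D_H(S,S^*)=\min_\pi\max_k\|s_{\pi(k)}-s_k^*\|$, where $\pi$ ranges over permutations.

- **B.** $\mathcal M(S)-\mathcal M(S^*)\ge MK^{-1}D_H(S,S^*)$ for all centers in the ball of radius 3.

ZLZ state B for all $S$ but use it only in this ball. Some restriction is needed, since sending one center to infinity leaves $\mathcal M$ bounded.

Condition B implies P with $c_p=M$. To see this, move $s_k^*$ by $\pm tv$ for a unit vector $v$, and average the two changes of loss. The event $z=e_k$ contributes $t\,\mathbb P(z=e_k)$ for small $t$. Any other $z$ contributes at most $O(t^2)$, and never more than $t$. Divide by $t$ and let $t\to0$.

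Define
$$\psi=\min\Big\{1,\ \frac{K^{7/5}}{d^{4/5}},\ \frac{Kn^{1/3}}{d},\ \frac{K^2}{d}\log\Big(e+\frac{d}{K^3}\Big)\Big\}.$$

**Theorem 4.1 (Main theorem).**

*(a) Under A1–A3 and P, the estimator of Section 3 satisfies $\mathbb E\mathcal L(\hat Z,Z)\le C\psi$ for all $n,K,\alpha$. The constant $C$ depends only on the constants in the conditions.*

*(b) There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$, $2\le K\le n/\log^2n$ and $\alpha\le1/16$. Some model satisfying A1–A3, P and B, all with absolute constants, has $\mathbb E\mathcal L(\hat Z,Z)\ge c\psi$ for every estimator.*

**Theorem 4.2.** *Assume A1–A3, P, $K\le C_1\log n$ and $d\ge n^{\alpha_0}$ with $\alpha_0>0$. Then an estimator computable in polynomial time satisfies $\mathbb E\mathcal L(\hat Z,Z)\le C\psi$, where $\psi\asymp K^2\log n/d$. The constants may also depend on $C_1$ and $\alpha_0$.*

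*Remark.* The hypotheses of Theorem 4.2 are weaker than those of ZLZ. By Markov's inequality it gives their conclusion, with $(d/n^{\alpha_0})^{-2/5}$ replaced by any sequence of larger order than $K^2\log n/d$.

In the range of Theorem 4.1(b), the minimax risk tends to zero if and only if
$$d\big/\min(K^{7/4},Kn^{1/3})\to\infty.$$
For fixed $K$, the degree may diverge arbitrarily slowly and the rate is $\log d/d$. For $d\le n^{7/9}$ the condition is $K=o(d^{4/7})$. For $d\asymp n$ it is $K=o(n^{2/3})$.

### 4.2 Example: checking conditions

Consider the planted partition example of ZLZ. Here $B=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$, $\theta\equiv1$, pure nodes are spread evenly, and each node lies in at most two communities. Then A1 is immediate, A3 holds with $m_B=1-\rho$, and A2 holds because the trace is $\mathbb E\|z\|_B^2\le2$.

The verification of B in ZLZ requires the fraction of mixed nodes to be below $1/(K+1)$. Condition P allows any fixed fraction below one.

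## 5 Discussion

Theorem 4.1 settles the statistical rate in the setting of ZLZ, and shows that their $K$-medians condition does not improve it. The rate is a worst case, and particular models can be easier. Our estimators differ from theirs, and we do not determine the exact rate of their algorithm. We also take $K$, $\alpha$ and the constants in the conditions as known.

The main limitation is computational. Step 1 is an exhaustive search, and we give a polynomial-time substitute only in the range of Theorem 4.2. The model contains the ordinary block model, for which low-degree lower bounds suggest hardness when $d\ll K^2$ and $K\ll\sqrt n$ (Luo and Gao, 2023; Chin et al., 2025). We leave open whether $\psi$ is attainable in polynomial time for all $d\gg K^2$.

## 6 Appendix

The letters $c,C$ denote positive constants that may change from line to line.

### 6.1 Proof of the upper bound

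**Proof outline.** The true parameters are feasible in Step 1 (Lemma 6.1), so every feasible fit has nearly the true expected edge counts (Lemma 6.2). This forces its frame to be nearly pure (Lemma 6.3). We bound the bias caused by the remaining impurity (Lemma 6.4) and then analyze Step 3 (Lemma 6.5).

Put $\mu=\mathbb Ez$, $\nu=B\mu$, and
$$\epsilon^2=\sqrt K/m,\qquad \bar\beta=\min(K^{1/4},\alpha^{-1/2}),\qquad \omega=\epsilon^2\bar\beta .$$
The second and third terms of $\psi$ equal $(K^{3/4}/m)^{4/5}$ and $(\sqrt{K/\alpha}/m)^{2/3}$, so $\psi\ge\min(1,\omega)$. The loss is at most 2, so we may assume that $\omega$ is below a small constant. Then $\epsilon$ is small and $\alpha N\asymp m$.

Since $\mathbb E\theta^2\ge1$, A2 gives
$$\mathbb E(u^TBz)^2\le M_\lambda\|u\|_B^2,\qquad \|\mu\|_B^2\le M_\lambda,\qquad \mathbb E\|z\|_B^2\le C\bar\beta^2.\tag{6.1}$$
The second bound follows from the first with $u=\mu$ and Jensen's inequality. The third uses $\|z\|_B^2\le\min(\|Bz\|,1/\alpha)$ and the first with $u=e_k$.

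**Lemma 6.1.** *With probability at least $1-C\omega$, $X$ has a frame in each block, and (3.1) holds with $W'=W$ for all nonempty sets of nodes $S,T$.*

*Proof.* Given $X$, the count $A(S,T)$ is a sum of independent variables in $[0,2]$. Its mean is within $|S|\le\chi(S)$ of $W(S,T)$. By Bernstein's inequality, for a large absolute $C_0$, (3.1) fails with probability at most $2e^{-4\chi(S)-4\chi(T)}$. Since $\sum_Se^{-4\chi(S)}\le n^{-2}$, these probabilities sum to at most $2n^{-4}$.

Next, $\mathbb P(\theta\ge1/2)\ge1/(2M_\theta)$. So each block has in expectation at least $2N$ nodes with $z_j=e_k$ and $\theta_j\ge1/2$. By Chernoff's bound, all frames exist except with probability $3Ke^{-cn/K}$. As $n/K\ge m\ge\sqrt K$, the total failure probability is at most $C/m\le C\omega$. ∎

Fix a round. Condition on the rows of $X$ in $I_0\cup I_1$ and on the edges used in Step 1, and suppose that $(X,B)$ is feasible. Let $F$ and $F'$ be frames in $I_0$ of $X$ and $X'$ respectively. The matrices
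$$U=X'^TF,\qquad V=X^TH,\qquad V_0=X^TF'$$
are non-negative, with columns of norm at most $2M_\theta$. For a pair of frames $(F_1,F_2)$, put $G=\alpha^{-1}F_1^TWF_2$ and $G'=\alpha^{-1}F_1^TW'F_2$. We use four pairs.

| $(F_1,F_2)$ | $G$ | $G'$ |
|---|---|---|
| $(F,F)$ | $B$ | $U^TB'U$ |
| $(F,H)$ | $BV$ | $U^TB'$ |
| $(F',H)$ | $V_0^TBV$ | $B'$ |
| $(F',F)$ | $V_0^TB$ | $B'U$ |

For $a\ge0$ define $\phi(a)^2=(\|a\|_1/\sqrt K)^{1/2}\|a\|_B$. This quantity is monotone in $a$, and it is at most $C\|a\|_B$ when $\|a\|\le C$.

**Lemma 6.2.** *For each of the four pairs and all $a,b\ge0$,*
$$\big|\sqrt{a^TGb}-\sqrt{a^TG'b}\big|\le C\epsilon\sqrt{\|a\|\|b\|}.\tag{6.2}$$
*Suppose also that $f^TG'g\le C\|f\|_B\|g\|_B$ for all $f,g\ge0$. If $\|a\|,\|b\|\le C$ and $\|a\|_B,\|b\|_B\le C\beta$ with $\beta\ge2$, then*
$$|a^T(G-G')b|\le C\epsilon\,(\log\beta)\,\{1+\phi(a)+\phi(b)\}.\tag{6.3}$$

*Proof.* Let $t_k$ be the normalizers of $F_1$. Define the level set $J_s=\{k:Na_k/t_k>s\}$ and the vector $a^s$ with entries $(t_k/N)\mathbf 1\{k\in J_s\}$. Then $a=\int a^s\,ds$, only $0<s\le2\|a\|$ contributes, and $NF_1a^s$ is the indicator of $N|J_s|$ nodes. Put $\ell_a(s)=|J_s|\log(eK/|J_s|)$. Define $b^t$ and $\ell_b(t)$ in the same way from $F_2$.

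Both $W$ and $W'$ satisfy (3.1), so
$$\Big(\sqrt{(a^s)^TGb^t}-\sqrt{(a^s)^TG'b^t}\Big)^2\le C\{\ell_a(s)+\ell_b(t)\}/m.\tag{6.4}$$
Let $a_{(k)}$ be the decreasing rearrangement of $a$. Hölder's inequality and $\sum_k\log^4(eK/k)\le CK$ give
$$\int\ell_a\le C\sum_ka_{(k)}\log\frac{eK}k\le CK^{1/4}\|a\|_{4/3}\le CK^{1/4}\sqrt{\|a\|_1\|a\|}\le C\sqrt K\|a\|.\tag{6.5}$$
The triangle inequality in $L^2(ds\,dt)$ now proves (6.2).

For (6.3), inequality (6.4) gives
$$|(a^s)^T(G-G')b^t|\le C\sqrt{(\ell_a+\ell_b)\,(a^s)^TG'b^t/m}+C(\ell_a+\ell_b)/m.$$
The last term integrates to at most $C\epsilon^2$. For the part of the square root containing $\ell_b$, apply Cauchy–Schwarz in $t$, then the hypothesis on $G'$ and (6.5). Its double integral is at most
$$C\epsilon\,\phi(b)\int\|a^s\|_B^{1/2}\,ds.$$
We have $a^s\le a/s$ and $\|a^s\|_1\le C/s^2$, so $\|a^s\|_B\le C\min(\beta/s,s^{-2})$. The last integral is therefore at most $C\log\beta$. The part containing $\ell_a$ is symmetric. ∎

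The next lemma is a quantitative form of the classical fact that a non-negative matrix with a non-negative inverse is a scaled permutation.

**Lemma 6.3.** *After relabeling the fitted communities, $|U_{kk}-1|\le C\epsilon$ and $\|Ve_k-e_k\|_B\le C\epsilon$ for all $k$. Moreover, (6.3) applies to the pairs $(F,F)$ and $(F,H)$.*

*Proof.* By (6.2) for $(F,F)$ and A3,
$$\|Ua\|_{B'}=(1+O(\epsilon))\|a\|_B\qquad(a\ge0).\tag{6.6}$$

Let $\Delta=(VU-I)e_l$. Apply (6.2) to $(F,F)$ with $b=e_l$ and to $(F,H)$ with $b=Ue_l$. The two values of $a^TG'b$ coincide, and $a^TBe_l\le\|a\|_B$. Hence $|a^TB\Delta|\le C\epsilon\|a\|_B$ for all $a\ge0$. Only the $l$th entry of $\Delta$ can be negative, so its positive and negative parts satisfy $\|\Delta_\pm\|_B\le C\|\Delta\|_B$. Taking $a=\Delta_\pm$ gives the first of the bounds
$$\|(VU-I)e_l\|_B\le C\epsilon,\qquad\|(UV-I)e_l\|_{B'}\le C\epsilon.\tag{6.7}$$
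The second follows in the same way from $(F',H)$ with $b=e_l$ and $(F',F)$ with $b=Ve_l$.

Fix $l$ and let $q=\max_kU_{kl}V_{lk}$. Let $r$ be $VUe_l$ with its $l$th entry set to zero, so that $\|r\|_B\le C\epsilon$. Non-negativity gives, for every $k$,
$$(Ur)_k\ge U_{kl}\sum_{j\ne l}U_{kj}V_{jk}=U_{kl}\{(UV)_{kk}-U_{kl}V_{lk}\}\ge(1-C\epsilon-q)U_{kl}.$$
By (6.6), $\|Ur\|_{B'}\le C\epsilon$ and $\|Ue_l\|_{B'}\ge1/2$. Monotonicity then forces $q\ge1-C\epsilon$.

Two values of $l$ cannot share a maximizing $k$, since $\sum_lU_{kl}V_{lk}\le1+C\epsilon$. We may therefore relabel so that $U_{ll}V_{ll}\ge1-C\epsilon$ for all $l$. By (6.6), $U_{ll}\le1+C\epsilon$. From $V_{ll}Ue_l\le UVe_l$, (6.6) and (6.7), also $V_{ll}\le1+C\epsilon$. Thus both equal $1+O(\epsilon)$. The off-diagonal part of $Ve_l$ is at most $r/U_{ll}$, which proves the first assertion.

Finally, for $g\ge0$ we have $\|g\|_{B'}\le2\|Ug\|_{B'}\le4\|g\|_B$. With (6.6) and Cauchy–Schwarz, this gives the hypothesis of (6.3) for both pairs. ∎

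A node may load on many communities, so summing these columnwise errors would lose too much. The next lemma bounds their combined effect. Write $\zeta=1+\nu^Tz$, and note that $\mathbb E\zeta^2\le C$ by (6.1).

**Lemma 6.4.** *There is a function $\kappa=\kappa(z)$ with $\mathbb E\kappa^2\le C\omega$ such that, whenever $\kappa\le c$:*

*(i) $\|VUz-z\|_B\le C\kappa$;*

*(ii) $\|Vu-u\|\le C\kappa$ for every $u\ge0$ with $\|Vu-z\|_B\le2$.*

*Proof.* Put $\beta=2+\|z\|_B$, $\tau=\bar\beta^{2/3}$ and $L=\{k:\nu_k\le\tau/\sqrt K\}$. Define
$$q=\frac{\tau}{\sqrt K}\sum_{k\in L}(Bz)_k,\qquad \kappa^2=\epsilon^2\beta^{1/3}\Big\{\beta^{2/3}+\beta\sqrt{\zeta/\tau}+\sqrt q\Big\}.$$
Since $\mathbb Eq\le\tau^2$ and $\mathbb E\beta^2\le C\bar\beta^2$, Hölder's inequality gives
$$\mathbb E\kappa^2\le C\epsilon^2\big(\bar\beta+\bar\beta^{4/3}\tau^{-1/2}+\bar\beta^{1/3}\tau\big)\le C\omega.$$

Consider any $u$ with $0\le u\le2(z+w)$ for some $w$ with $\|w\|_B\le2$. This covers $u=z$. It also covers the vectors in (ii), because $u\le2Vu$. Such a $u$ has $\|u\|\le C$, $\|u\|_B\le2\beta$ and $\nu^Tu\le C\zeta$.

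Write $u=u'+u''$, where $u''$ keeps the coordinates $k\in L$ with $u_k\le\tau/\sqrt K$. Then
$$\|u'\|_1\le\frac{\sqrt K}\tau(\nu^Tu+\|u\|^2),\qquad \|u''\|_B^2\le2u''^TB(z+w)\le2q+4\|u''\|_B.$$
Consequently $\phi(u')^2\le C\beta\sqrt{\zeta/\tau}$ and $\phi(u'')^2\le C(1+\sqrt q)$.

Let $\Delta=(VU-I)u$ and $\delta=\|\Delta\|_B$. We claim that $\delta\le C\kappa$, and may assume $\delta\ge\epsilon\beta^{1/3}$. By Lemma 6.3, $\Delta_-\le C\epsilon u$, so $\||\Delta|\|_B\le\delta+C\epsilon\beta$. Thus every $a$ with $0\le a\le2|\Delta|/\delta$ satisfies
$$\|a\|\le C,\qquad \|a\|_B\le C\beta^{2/3},\qquad \phi(a)\le C\beta^{1/3}.$$

Since $Uu\le2VUu\le2u+2|\Delta|$, we can write $Uu=b_1+b_2+\delta b_3$ with
$$0\le b_1\le2u',\qquad 0\le b_2\le2u'',\qquad 0\le b_3\le2|\Delta|/\delta.$$
Now use the identity
$$B\Delta=(BV-U^TB')Uu+(U^TB'U-B)u.$$
Multiply it on the left by $(\Delta_+-\Delta_-)^T/\delta$, and apply (6.3) to each of $b_1,b_2,b_3,u',u''$. Because $\log^2\beta\le C\beta^{1/3}$,
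$$\delta\le C\epsilon(\log\beta)\{\beta^{1/3}(1+\delta)+\phi(u')+\phi(u'')\}\le C\kappa(1+\delta).$$
For small $\kappa$ this proves the claim, and hence (i).

Part (ii) follows from the claim and the inequalities $(1-C\epsilon)u\le Vu\le(1+C\epsilon)(u+\Delta)$. ∎

Now fix $i\in I_2$ and drop its index. Its pair $(\theta,z)$ is independent of $H$ and $V$. Put
$$\Gamma=V^TBV,\qquad p=V^TBz,\qquad \bar p=V^TB\mu,\qquad \xi=y/\theta-p.$$
For $\gamma>0$, let $\lambda=\gamma(\bar p+\alpha p)$, and let $\xi^>$ have entries $\xi_k\mathbf 1\{|\xi_k|>\lambda_k\}$. The parameter $\gamma$ is used only in the analysis.

**Lemma 6.5.** *For every $\gamma>0$,*
$$\|\hat z-z\|^2\le C\mathcal E,\qquad \mathcal E=\kappa^2+\|\hat\Gamma-\Gamma\|+\gamma\zeta+\|\xi^>\|^2.$$

*Proof.* We may assume that $\mathcal E$ is below a small constant. Replace $u$ by $\theta u$ in Step 3. Up to a positive factor and an additive constant, the objective becomes the convex function
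$$\Phi(u)=\tfrac12\|Vu-z\|_B^2+\tfrac12u^T(\hat\Gamma-\Gamma)u-\xi^Tu.$$
Let $u^*=Uz$. Consider $u\ge0$ with $\Phi(u)\le\Phi(u^*)$ and $D:=\|V(u-u^*)\|_B\le1$.

By Lemma 6.4, $\|Vu-z\|_B\le2$, both $u$ and $u^*$ have norm at most $C$, and $\|u-u^*\|\le C(D+\kappa)$. By (6.1) and $\alpha\|z\|_B^2\le1$,
$$\lambda^Tu=\gamma(\mu+\alpha z)^TBVu\le C\gamma\zeta,$$
and the same holds for $u^*$. The sign constraint gives $|u-u^*|\le u+u^*$, so
$$\xi^T(u-u^*)\le C\gamma\zeta+C\|\xi^>\|(D+\kappa).$$
Inserting this in $\Phi(u)\le\Phi(u^*)$ yields $D^2\le C\mathcal E<1$.

The convex set $\{u\ge0:\Phi(u)\le\Phi(u^*)\}$ thus contains $u^*$ and no point with $D=1$. It therefore lies in $\{D<1\}$ and is compact. So a minimizer exists, and it satisfies $\|u-z\|\le C(D+\kappa)\le C\sqrt{\mathcal E}$. Normalizing $u$ at most doubles this error. ∎

*Proof of Theorem 4.1(a).* We bound the expectations of the terms of $\mathcal E$.

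*The Gram matrix.* Under our conditioning, $\alpha^{-1}H^TAH$ has mean $\Gamma$ up to a diagonal matrix of norm at most $C/m$. Its entries on and above the diagonal are independent. As $\alpha N^2\ge cm^2$, their variances are at most $C/m^2$ and their fourth central moments at most $C/m^4$.

For a matrix $\Xi$ with independent centered entries, Latała (2005) proved
$$\mathbb E\|\Xi\|\le C\Big\{\max_k\Big(\sum_l\mathbb E\Xi_{kl}^2\Big)^{1/2}+\max_l\Big(\sum_k\mathbb E\Xi_{kl}^2\Big)^{1/2}+\Big(\sum_{k,l}\mathbb E\Xi_{kl}^4\Big)^{1/4}\Big\}.$$
Apply this to each triangle. Removing negative eigenvalues at most doubles the distance to $\Gamma$. Hence $\mathbb E\|\hat\Gamma-\Gamma\|\le C\sqrt K/m\le C\omega$.

*The noise of the node.* Condition also on $\theta$, put $s=m\theta$, and choose
$$\gamma=\min\Big\{1,\ \frac Ks,\ \Big(\frac{K^3}{s^4}\Big)^{1/5},\ \Big(\frac K{\alpha s^2}\Big)^{1/3}\Big\}.$$
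If $\gamma=1$, the loss is at most $2\gamma$. Otherwise $s\ge1$. The moments of a Bernoulli sum give
$$\mathbb E(\xi_k^2\mid z)\le Cp_k/s,\qquad \mathbb E(\xi_k^4\mid z)\le C(p_k^2/s^2+p_k/s^3).$$
Also $\mathbb Ep_k=\bar p_k$, and $\mathbb Ep_k^2\le C$ by (6.1) and Lemma 6.3. Let $T_k=\mathbb E(\xi_k^>)^2$. We bound it in three ways.

1. The second moment gives $T_k\le C\bar p_k/s\le C/s$.
2. Since $(\xi_k^>)^2\le\xi_k^4/\lambda_k^2$ and $\lambda_k\ge\gamma\bar p_k$, we have $T_k\le C(s\gamma\bar p_k)^{-2}$. The geometric mean with $C\bar p_k/s$, using weights $1/3$ and $2/3$, gives $T_k\le Cs^{-4/3}\gamma^{-2/3}$.
3. Since $\lambda_k^2\ge\gamma^2\alpha\bar p_kp_k$, the fourth moment gives $T_k\le C/(\gamma^2\alpha s^2)$ when $s\bar p_k\ge1$. When $s\bar p_k<1$, the same bound follows from the first one.

Use the bound corresponding to the term that attains the minimum in $\gamma$. In each case $\sum_kT_k\le C\gamma$. Lemmas 6.4 and 6.5 now give
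$$\mathbb E\|\hat z-z\|^2\le C(\omega+\mathbb E\gamma).$$

*Averaging over $\theta$.* By A1, $\mathbb Ef(\theta)\le C_\theta\int_0^{1/C_\theta}f$ for every decreasing $f\ge0$. Thus $\mathbb E\theta^{-4/5}$ and $\mathbb E\theta^{-2/3}$ are bounded. This bounds $\mathbb E\gamma$ by constant multiples of the second and third terms of $\psi$. With $t_0=K^3/d$ we also have
$$\gamma\le\frac Km\min\big(\theta^{-1},\,t_0^{-1/5}\theta^{-4/5}\big).$$
Splitting the integral at $t_0$ gives $\mathbb E\gamma\le C(K/m)\log(e+1/t_0)$. Hence $\mathbb E\gamma\le C\psi$.

*Matching the labels.* Work on the event of Lemma 6.1. Suppose Lemma 6.3 matches $H_k$ and $\tilde H_l$ to the true communities $k'$ and $l'$. Then (3.1) gives $\alpha^{-1}H_k^TA\tilde H_l=B_{k'l'}+O(\epsilon)$. By A3, the off-diagonal entries of $B$ are at most $1-m_B$. So Step 4 gives all three rounds the same labeling. The complementary event adds at most $C\omega\le C\psi$ to the risk. ∎

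### 6.2 Proof of the lower bound

Let $\theta$ be uniform on $(0,2)$. A node is pure with probability $0.9$, with a uniformly chosen community, and is mixed otherwise. All angles $\varphi$ below are independent with density $2\sin^2(\pi\varphi)$ on $[0,1]$.

**Construction.** Suppose first that $K\ge6$. Take $R\ge1$ such that $\Lambda=\min(R^2,1/\alpha)$ satisfies $\Lambda R^2\le K$. Put
$$g=\lceil\Lambda/32\rceil,\qquad b=\lfloor K/(6g)\rfloor,\qquad \rho=\frac g{2R^2},\qquad a=\frac{c_0R}b,$$
where $c_0$ is a small absolute constant. Let $D=g$ if $g\ge100$, and $D=1$ otherwise. Then $g\le\Lambda$, $\alpha g\le1/16$, $b\ge K/(12g)$, $\rho\le1/2$ and $D^2\le K/2$.

The matrix $B$ is block diagonal with unit diagonal, and has two kinds of nontrivial blocks.

- There are $g$ *groups*, each made of $b$ triples of communities. Off-diagonal entries within a group equal $\rho$.
- There are $\lfloor K/(2D^2)\rfloor$ *grids*, each made of $D\times D$ communities. Two distinct cells have entry $0.495$ if they share a row or column, and $0$ otherwise. The total number $K_1$ of cells lies in $[K/4,K/2]$.

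The groups make estimation hard, and the grids make condition B hold.

For a cell $\ell$, let $w_\ell$ be the sum of the indicators of its row and its column, divided by $\sqrt{2D+2}$. This is a unit vector. A mixed node picks a cell $\ell$ and a group, uniformly and independently, and has
$$z=\sqrt{1-\|h\|^2}\,w_\ell+h.$$
Here $h$ is supported on the chosen group, and on the $j$th triple it equals
$$a\big(1+\cos\varphi_j,\ 1+\cos(\varphi_j+2\pi/3),\ 1+\cos(\varphi_j+4\pi/3)\big).$$
The following norms do not depend on the angles:
$$\|h\|_1=3c_0R,\qquad\|h\|^2=\tfrac92ba^2\le54c_0^2,\qquad\|h\|_B^2\le60c_0^2g.$$

Direct calculation gives
$$\sqrt{2D+2}\;e_\ell^TBw_\ell=0.99D+1.01,\qquad (2D+2)\|w_\ell\|_B^2=0.99D^2+2.99D+0.02.$$
Hence $0.49D\le\|w_\ell\|_B^2\le D$ and $e_\ell^TBw_\ell\ge0.98\|w_\ell\|_B$. Since $D\ge g/100$, a small $c_0$ ensures
$$\big\|B^{1/2}z/\|z\|_B-s_\ell^*\big\|\le1/4.\tag{6.8}$$
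Also $\|z\|_B^2\le2g$, so every $W_{ij}\le1/2$. Finally, $\mathbb Ez_k^2\le C/K$ for all $k$.

For $K\le5$, take instead $B=(I+\mathbf 1\mathbf 1^T)/2$, with mixed memberships $\cos(c_0\varphi)e_1+\sin(c_0\varphi)e_2$. Then (6.8) holds with $\ell=1$, and again $W_{ij}\le1/2$.

**Conditions A1–A3 and P.** A1 and P are immediate. A grid block is $0.01I$ plus a positive semidefinite matrix, so A3 holds with $m_B=0.01$. A2 is trivial for $K\le5$. For $K\ge6$ it suffices to bound $\mathbb E(u^TBv)^2/\|u\|_B^2$ for three choices of $v$.

- For a pure membership, the ratio is at most $\|B\|/K\le1$.
- For $v=h$, Cauchy–Schwarz within the chosen group bounds it by $\|h\|_B^2/g\le1$.
- For $v=w_\ell$, it is at most $\|\mathbb Ew_\ell w_\ell^T\|$ times the norm of a grid block. Row sums bound these by $2D/K_1$ and $D$, whose product is at most 4.

**Condition B.** The points $s_k^*$ are at mutual distance at least 1. Given centers $S$, let $\delta_k$ be the distance from $s_k^*$ to the nearest center. Let $n_k$ be the number of centers at distance less than $1/2$ from $s_k^*$. Pure nodes increase the loss by $(0.9/K)\sum_k\delta_k$.

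Mixed nodes with $\ell=k$ have mass at most $0.5/K$. By (6.8), the loss of such a node cannot decrease if $n_k=0$. It decreases by at most $\delta_k$ if $n_k=1$, and by at most $1/4$ if $n_k\ge2$.

Since $\sum_kn_k\le K$, there are at least as many indices with $n_k=0$ as with $n_k\ge2$. Each index with $n_k=0$ has $\delta_k\ge1/2$. Therefore
$$\mathcal M(S)-\mathcal M(S^*)\ge\frac{0.4}K\sum_k\delta_k.$$
If all $n_k=1$, then $D_H\le\max_k\delta_k$. Otherwise $\sum_k\delta_k\ge1/2\ge D_H/8$. So B holds with $M=1/20$.

**Removing the permutation.** We may assume that the rows of $\hat Z$ lie in the unit ball. Reveal the pure nodes and their labels. Let $\hat\Pi$ minimize the loss over the pure rows, and let $\Pi^*$ minimize the full loss.

By Chernoff's bound, with probability at least $1-n^{-2}$ every community has at least $cn/K$ pure nodes and every column of $Z$ has squared norm at most $Cn/K$. On this event,
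$$\|Z(\hat\Pi-\Pi^*)\|_F\le C\|Z_{\rm pure}(\hat\Pi-\Pi^*)\|_F\le 2C\|\hat Z-Z\Pi^*\|_F.$$
So $\hat Z\hat\Pi^T$, which uses only $A$ and the revealed labels, has unpermuted risk at most $C\,\mathbb E\mathcal L+4n^{-2}$. As $\psi\ge1/n$, it suffices to bound the unpermuted risk of such estimators from below.

**Information about one angle.** Let $K\ge6$. Fix a mixed node $i$ and one of its angles $\varphi$, and reveal all other latent variables. The derivative $\dot z_i$ with respect to $\varphi$ is supported on one triple $T$. Its entries are at most $a$ in absolute value and sum to zero. Hence $B\dot z_i=(1-\rho)\dot z_i$.

If $z_j$ vanishes on the group of $i$, then $W_{ij}$ does not depend on $\varphi$. Otherwise $z_j$ has mass at least $3c_0$ on that group, so $z_i^TBz_j\ge c\rho R$. The Fisher information is therefore at most
$$C\,\frac{\alpha\theta_ia^2}{\rho R}\sum_{j\ne i}\sum_{k\in T}z_{jk}^2,$$
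whose expectation given $\theta_i$ is at most $C\theta_ima^2R/g$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter is $4\pi^2$ here. With Jensen's inequality, every estimator $\hat\varphi$ has
$$\mathbb E\{(\hat\varphi-\varphi)^2\mid\theta_i\}\ge c\min\Big\{1,\frac g{\theta_ima^2R}\Big\}.$$

Projecting an estimate of the triple onto its arc produces a $\hat\varphi$. The squared error on the triple is at least $ca^2(\hat\varphi-\varphi)^2$. Sum over the $b$ triples, and use $bg\asymp K$ and $g\asymp\Lambda$. The risk is at least
$$c\,\mathbb E\min\Big\{\frac{\Lambda R^2}K,\ \frac{K^2}{Rd\,\theta}\Big\}.\tag{6.9}$$

**Choice of $R$.** If $d\ge K^3$, take $R=1$. Then (6.9) is at least $c(K^2/d)\log(e+d/K^3)$.

If $d<K^3$, increase $R$ from 1 until
$$\frac{\Lambda R^2}K=\min\Big\{1,\frac{K^2}{Rd}\Big\}.$$
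This respects $\Lambda R^2\le K$. There are three cases for the common value.

- It equals 1.
- $\Lambda=R^2$ and $R^5=K^3/d$, so it equals $K^{7/5}d^{-4/5}$.
- $\Lambda=1/\alpha$ and $R^3=K^3/n$, so it equals $Kn^{1/3}/d$.

In each case (6.9) is at least $c\psi$.

For $K\le5$ we have $z_i^TBz_j\ge1/2$, so the information is at most $Cd\theta_i$. The same argument gives risk at least $c\,\mathbb E\min\{1,1/(d\theta)\}\ge c\psi$. This proves Theorem 4.1(b). ∎

### 6.3 Proof of Theorem 4.2

We may assume that $n$ is large. Put $\sigma=\sqrt{K/m}$, which is polynomially small in $n$. Then $K\sigma^2\le CK\log n/m\asymp\psi$. The notation $\tilde O$ hides powers of $\log n$. All events below hold with probability $1-O(1/n)$. We describe one round, and let $F$ be a frame of $X$ in $I_0$.

We use two published results.

- (Bandeira and van Handel, 2016.) Consider a symmetric matrix of size at most $n$ with independent centered entries bounded by 1. If the variances in each row sum to at most $v$, its norm is at most $C(\sqrt v+\sqrt{\log n})$ with probability at least $1-1/n$.
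- (Gillis and Vavasis, 2014, Theorem 3.) Let $P$ have $K$ linearly independent columns and condition number $\varkappa$. Suppose each data point is within $\eta$ of their convex hull, and each column is within $\eta$ of a data point. If $\eta\le c\,\sigma_{\min}(P)/(\sqrt K\varkappa^2)$, successive projection recovers the columns, up to order, within $C\varkappa^2\eta$.

**Embedding.** Let $J$ consist of the nodes of $I_0$ with at most $C_2d$ neighbors in $I_1$. Given $x_j$, this count is binomial with mean $|I_1|\alpha\nu^Tx_j$, and $\nu_k\le\sqrt{M_\lambda}$. For large $C_2$, Chernoff's bound shows that $J$ contains all pure nodes of $I_0$. It also shows that every $j\in J$ has $\nu^Tx_j\le C$ and $\sum_{j'\in I_0}W_{jj'}\le Cd$.

Given $X$, the set $J$ is independent of the edges inside $I_0$. Hence $\|A_{JJ}-W_{JJ}\|\le C\sqrt d$, while $\lambda_K(W_{JJ})\ge cm$.

Let $\hat Q$ and $\hat D$ hold the top $K$ eigenvectors and eigenvalues of $A_{JJ}$. Put
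$$Y=\alpha^{-1/2}A_{JJ}\hat Q\hat D^{-1/2},\qquad T=\alpha^{1/2}B^{1/2}X_J^T\hat Q\hat D^{-1/2},\qquad S=T^TB^{1/2}.$$
Substituting $A_{JJ}=W_{JJ}+(A_{JJ}-W_{JJ})$ gives
$$Y=X_JS^T+E,\qquad \|E\|\le C\sigma\sqrt N,\qquad \|T^TT-I\|\le C\sigma.\tag{6.10}$$
In particular, $\|Su\|=(1+O(\sigma))\|u\|_B$ for all $u$.

**Rough corners.** At most $N/4$ rows of $E$ have norm above $\eta=C\sqrt K\sigma$. Take the rows of $Y$ of norm at least $1/4$ and normalize them. Keep those having at least $N/2$ of these unit vectors within distance $16\eta$. Every kept vector is within $24\eta$ of some $Sx_j/\|Sx_j\|$. Every $Se_k/\|Se_k\|$ is within $8\eta$ of a kept vector.

Let $\bar y$ be the mean row of $Y$. Then $\bar y=S\bar x+O(\sigma)$, where the mean row $\bar x$ of $X_J$ has all entries at least $c/K$. So $\bar y^TSx/\|Sx\|\in[c/K,C\sqrt K]$ for every nonzero $x\ge0$.

Rescale the kept vectors to the hyperplane $\bar y^Tv=1$. They satisfy the Gillis–Vavasis hypothesis with corners $Se_k/(\bar y^TSe_k)$ and noise $\tilde O(\sigma)$. The singular values of the corner matrix and their reciprocals are $\tilde O(1)$. Normalizing the output gives, after relabeling, a matrix $\tilde S=S+\tilde O(\sigma)$. Put $\tilde B=\tilde S^T\tilde S=B+\tilde O(\sigma)$.

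**Refinement.** For $f\in\mathbb R^J$ let $\tilde x(f)=\tilde S^{-1}Y^Tf$. Define the polytope
$$\Omega_k=\{f:\ 0\le f\le2/N,\ \|f\|_1\le2,\ \|\tilde x(f)-e_k\|_\infty\le\sqrt\sigma\}.$$
It contains the column $F_k$. For $f\in\Omega_k$, (6.10) gives $\|E^Tf\|\le C\sigma$, and so $X^Tf-e_k=\tilde O(\sqrt\sigma)$. As $\tilde S^{-1}S-I=\tilde O(\sigma)$, it follows that
$$\|\tilde x(f)-\tilde x(F_k)-(X^Tf-e_k)\|_B\le C\sigma.\tag{6.11}$$

Let $\mathcal N$ be a $1/4$-net of $\{u\ge0:\|u\|_{\tilde B}\le1\}$ in the $\tilde B$-norm. One of size $e^{O(K)}=n^{O(1)}$ is obtained from a grid in the unit ball, by applying $\tilde S^{-1}$ and projecting onto the orthant in the $\tilde B$-norm.

Let $P_k$ set the $k$th coordinate to zero. Put $r(f)=P_kX^Tf\ge0$ and $\ell_u(f)=u^T\tilde BP_k\tilde x(f)$. By (6.11), $\ell_u(f)-\ell_u(F_k)=u^TBr(f)+O(\sigma)$. Since $u^TBr(f)\ge0$ and $r(F_k)=0$, this implies
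$$\ell_u(f)-\min_{\Omega_k}\ell_u=u^TBr(f)+O(\sigma)\qquad(u\in\mathcal N,\ f\in\Omega_k).$$

Choose $f\in\Omega_k$ to minimize the maximum of the left side over $\mathcal N$. This takes polynomially many linear programs. Comparison with $F_k$ gives $\max_{u\in\mathcal N}u^TBr(f)\le C\sigma$, and hence $\|r(f)\|_B\le C\sigma$. Set $H_k=f/\|Y^Tf\|$ and $V=X^TH$. By (6.10),
$$\|Ve_k-e_k\|_B\le C\sigma\ \text{ for all }k,\qquad \|Y^TH-S\|_F\le C\sqrt K\sigma.$$

**Memberships.** Let $\hat\Gamma=H^TYY^TH$. For $i\in I_2$, let $\hat z_i$ be the normalized positive part of $\hat\Gamma^{-1}y_i$, where $y_i=\alpha^{-1}H^TAe_i$.

Both $\hat\Gamma$ and $V^TB$ have the form $B^{1/2}(I+E')B^{1/2}$ with $\|E'\|_F\le C\sqrt K\sigma$. With $\xi=y_i/\theta_i-V^TBz_i$, we therefore have
$$\hat\Gamma^{-1}y_i/\theta_i-z_i=B^{-1/2}E''B^{1/2}z_i+\hat\Gamma^{-1}\xi,\qquad \|E''\|_F\le C\sqrt K\sigma.$$

Node $i$ and its edges were not used to construct $H$ or $\hat\Gamma$. By (6.1), the first term has mean square at most $CK\sigma^2$. The entries of $H$ lie in $[0,C/N]$, so $\mathbb E(\|\xi\|^2\mid\theta_i)\le CK/(m\theta_i)$. By A1,
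$$\mathbb E\|\hat z_i-z_i\|^2\le CK\sigma^2+C\,\mathbb E\min\Big\{1,\frac K{m\theta}\Big\}\le\frac{CK\log n}m.$$

Finally, $\|A-W\|=\tilde O(\sqrt d)$ and $\|H_k\|\le C/\sqrt N$. So each $\alpha^{-1}H_k^TA\tilde H_l$ is within $\tilde O(\sigma)$ of the corresponding entry of $B$, and Step 4 matches the three rounds as before. ∎
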